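# Sharp Cauchy decrease and exponential iteration counts for a nested-face trust-region method

Claude

*Autonomous unpublished manuscript*

## Abstract

Borie, Bastin and Dellacherie compute Cauchy points on a polyhedron by releasing all bounds with wrong-sign multipliers and then fixing again those at which the direction points outwards. Their convergence proof relies on a constant $\kappa_0$ obtained by compactness. We ask how small this constant can be, and whether it slows the method down. Let $m$ be the number of linear equalities and $\sigma$ the sine of the smallest angle between their row space and the span of the normals of the active bounds. We prove a determinant inequality which gives $\kappa_0\ge\sigma^m$, and show that $\kappa_0\le(21\sigma)^m$ can occur for every $m\ge2$ and $\sigma\le1/42$. In contrast, $\kappa_0\ge1/4$ in every dimension when $\sigma^2\ge1/3$. For small $\sigma$, the worst-case number of iterations at fixed accuracy on linear least-squares problems is $\sigma^{-\Theta(m)}$. Even with an exact Hessian and with all condition numbers bounded independently of the dimension $n$, the method can spend $2^{\Omega(n)}$ iterations without reducing its criticality measure.

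**Keywords:** Cauchy point, active-set method, linearly constrained least squares, worst-case complexity.

## 1 Introduction

We study the linearly constrained problem
$$\min_{x\in\Omega}\ \varphi(x),\qquad \Omega=\{x\in\mathbb R^n\mid Ax=b,\ l\le x\le u\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $l<u$, and some bounds may be infinite. It is the subproblem of augmented Lagrangian methods that keep linear constraints explicit [3].

When $\Omega$ is a box, trust-region methods obtain sufficient decrease along the projected gradient path [4]. For general $\Omega$, Borie, Bastin and Dellacherie [2] use a path on nested faces, which only requires projections onto subspaces. To choose its first direction $-z_0$, they release every nearly active bound whose multiplier estimate has the wrong sign. They then fix again, round after round, all released bounds at which the direction points outwards. We call this the *refixing rule*. The key step of their analysis [2, Lemma 3] is the inequality
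$$\|z_0\|\ge\kappa_0\,\pi_\varepsilon,\tag{1.2}$$
where $\pi_\varepsilon$ is their criticality measure. Its proof is by contradiction and gives no value for $\kappa_0>0$.

Releasing one bound at a time goes back to Rosen [12], and convergence with multiple deletions was studied by Forsgren and Murray [8]. Repeatedly discarding all negative coefficients of a least-squares solution computes the exact projection onto the standard simplex [10]. Related heuristics exist for simplicial cones [6], and Kosachev [9] characterizes when discarding a most negative coefficient is exact on a general simplex. These works do not estimate the fraction of the decrease that survives the deletions.

Exponential lower bounds are known for complementary pivoting [7, 11], for Wolfe's minimum-norm-point method [5], and for the active-set method in convex maximization [1]. They count the steps needed for exact termination. They do not show that a method can fail to make even a fixed relative improvement on uniformly conditioned, strongly convex problems. We prove that the refixing rule has this stronger defect.

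With $\sigma\in(0,1]$ as defined in Section 2.1, our contributions are the following.

1. We prove a determinant bound that implies $\kappa_0\ge\sigma^m$ (Theorem 3), and show that the exponent $m$ is sharp (Theorem 6). The dependence on $m$ disappears when $\sigma^2\ge1/3$ (Proposition 4).
2. We bound the worst-case iteration count on linear least-squares problems, at fixed accuracy, between constant multiples of $(29\sigma)^{2-m}$ and $\sigma^{-2m}$ for $\sigma\le1/58$ (Proposition 7 and Theorem 9).
3. We construct uniformly conditioned, strongly convex problems on which exponentially many iterations remove less than one millionth of the optimality gap (Theorem 12). Releasing a single bound reaches the same tolerances in a number of iterations independent of the dimension.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $P$ is the orthogonal projector onto $\ker A$. For an index set $F$, $v_F$ is a subvector and $Q_F$ a principal submatrix. Arithmetic is exact.

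Section 2 recalls the algorithm and puts the refixing rule in matrix form. Section 3 estimates $\kappa_0$, and Section 4 treats iteration counts.

## 2 The algorithm

### 2.1 Refixing rule and inner iterations

We use the nondegeneracy condition of [2].

**Assumption 1.** The set $\Omega$ is nonempty. At each of its points, the rows of $A$ and the normals of the active bounds are linearly independent.

A bound is $\varepsilon$-active at $x$ if its slack is at most $\varepsilon$. By [2, Lemma 1], there is $\bar\varepsilon\in(0,\infty]$ such that, for $\varepsilon\le\bar\varepsilon$, the bounds $\varepsilon$-active at any point of $\Omega$ are simultaneously active somewhere in $\Omega$. We always take $0<\varepsilon\le\bar\varepsilon$.

Fix $x\in\Omega$ and $g=\nabla\varphi(x)$. Let $\mathcal A$ index the $\varepsilon$-active bounds, and let $N$ have their inward normals $n_i=\pm e_i$ as columns. For $F\subseteq\mathcal A$, set
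$$T_F=\{v\in\ker A\mid v_i=0\text{ for }i\in\mathcal A\setminus F\}.$$
With $\tilde g$ the projection of $g$ onto $T_\emptyset$, there is a unique decomposition
$$g=\tilde g+A^\top\xi-N\vartheta.$$
The bounds with wrong-sign multipliers are those of $\mathcal V=\{i\mid\vartheta_i>0\}$, and the criticality measure is
$$\pi_\varepsilon=\max(\|\tilde g\|_\infty,\|\vartheta_{\mathcal V}\|_\infty).$$

The refixing rule starts from $F_0=\mathcal V$. Round $j$ obtains $F_{j+1}$ by removing from $F_j$ every $i$ for which the projection of $-g$ onto $T_{F_j}$ has a negative inner product with $n_i$. The rule stops at the first set $F=F_J$ from which nothing is removed, and $z_0$ is the projection of $g$ onto $T_F$.

The Cauchy path leaves $x$ along $-z_0$. It fixes each variable that reaches a bound or the boundary of the $\ell_\infty$ trust region, and stops at the first local minimizer of the quadratic model. Minor iterations may then decrease the model further, without releasing any variable. The radius is never reduced after a successful iteration. We refer to this method, Algorithm 2 of [2], as the *inner solver*.

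For any constant $\kappa_0$ valid in (1.2), [2, Theorem 4] states that iteration $k$, with model Hessian $H_k$ and radius $\Delta_k$, decreases the model by at least
$$\frac{\kappa_0\pi_\varepsilon(x_k)}2\min\left(\varepsilon,\ \Delta_k,\ \frac{\kappa_0\pi_\varepsilon(x_k)}{2(1+\|H_k\|)}\right).\tag{2.1}$$
From now on, $\kappa_0$ denotes the largest constant in $(0,1]$ for which (1.2) holds for all $x$, $g$ and $\varepsilon$.

We measure the conditioning of $\Omega$ by the largest $\sigma=\sigma(\Omega)\le1$ such that $\|Pv\|\ge\sigma\|v\|$ whenever $v$ is supported on the active set of a point of $\Omega$. It is positive by Assumption 1, is unchanged by row operations on $A$, and equals $1$ for a box.

### 2.2 Matrix form

Define $Q=(N^\top PN)^{-1}$. Since $I-P$ has rank $m$,
$$I\preceq Q\preceq\sigma^{-2}I,\qquad\operatorname{rank}(Q-I)\le m.\tag{2.2}$$
The next lemma restates the Gram identities in the proof of [2, Lemma 3] in terms of this single matrix.

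**Lemma 1.** *For $F\subseteq\mathcal V$, let $z$ be the projection of $g$ onto $T_F$. Let $d$ equal $Q_F^{-1}\vartheta_F$ on $F$ and zero elsewhere. Then*
$$N^\top(-z)=d,\qquad\|z\|^2=\|\tilde g\|^2+\vartheta^\top d.$$

*Proof.* The vector $PNQw$ lies in $\ker A$, is orthogonal to $T_\emptyset$, has squared norm $w^\top Qw$, and is mapped to $w$ by $N^\top$. Thus $T_F$ consists of the vectors $v=v_0+PNQw$ with $v_0\in T_\emptyset$ and $w$ supported on $F$. For these,
$$\langle g,v\rangle+\tfrac12\|v\|^2=\langle\tilde g,v_0\rangle+\tfrac12\|v_0\|^2-\vartheta^\top w+\tfrac12w^\top Qw.$$
The left side is minimized at $v=-z$, and the right side at $v_0=-\tilde g$, $w=d$. ∎

Write $d^j$ for the vector $d$ associated with $F_j$. Round $j$ removes the set $R_j=\{i\mid d^j_i<0\}$. If $\mathcal V\ne\emptyset$, no $F_j$ is empty, since $\vartheta^\top d^j>0$ forces a positive component in $d^j$.

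Every matrix $Q\succeq I$ arises in this way. Factor $Q=I+M^\top M$ with $M$ of full row rank, and set
$$\Omega_Q=\{x=(w,y)\mid y=Mw,\ w\ge0\}.$$

**Lemma 2.** *Let $Q\succeq I$.*

*(i) The cone $\Omega_Q$ has $\operatorname{rank}(Q-I)$ equalities, satisfies Assumption 1, and has $\bar\varepsilon=\infty$ and $\sigma=\|Q\|^{-1/2}$. Wherever all its bounds are $\varepsilon$-active, $T_\emptyset=\{0\}$ and the associated matrix is $Q$.*

*(ii) For every subspace $X$, there is a matrix $Q'$ that agrees with $Q$ on $X$ and satisfies $I\preceq Q'\preceq Q$ and $\operatorname{rank}(Q'-I)\le\dim X$. If $X$ contains all the $d^j$ for a given $\vartheta$, then $Q'$ produces the same $F_j$ and $d^j$.*

*Proof.* The unbounded variables $y$ give Assumption 1. All bounds are active at the origin and no variable has two finite bounds, so the threshold of [2, Lemma 1] is infinite. The only vector of $\ker A$ with inward components $w$ is $(w,Mw)$, whose squared norm is $w^\top Qw$. Comparing with the proof of Lemma 1 identifies the associated matrix, and (i) follows.

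For (ii), use the Nyström approximation $Q'=I+C\Pi C$, where $C=(Q-I)^{1/2}$ and $\Pi$ is the orthogonal projector onto $CX$. The equations $(Q'd^j)_{F_j}=\vartheta_{F_j}$ then hold, and they determine $d^j$. ∎

## 3 Analysis of the Cauchy decrease

### 3.1 Lower bounds on the constant

A round can discard most of the sign violation. We show that it can only do so by reducing a determinant in at least the same proportion.

**Theorem 3.** *Under Assumption 1,*
$$\|z_0\|^2\ge\|\tilde g\|^2+\frac{\|\vartheta_{\mathcal V}\|^2}{\det Q_{\mathcal V}}.\tag{3.1}$$
*In particular, $\kappa_0\ge\sigma^m$.*

*Proof.* We may assume $\mathcal V\ne\emptyset$. For $j<J$, put $G=Q_{F_j}^{-1}$, $C=I-G$ and $R=R_j$. By (2.2), $0\preceq C\preceq I$, so $C^2\preceq C$. For $i\in R$, the inequality $(G\vartheta_{F_j})_i<0$ gives $0<\vartheta_i<(C\vartheta_{F_j})_i$. Hence
$$\|\vartheta_R\|^2\le\lambda_{\max}\big((C^2)_R\big)\|\vartheta_{F_j}\|^2\le\big(1-\lambda_{\min}(G_R)\big)\|\vartheta_{F_j}\|^2.$$
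The eigenvalues of $G_R$ lie in $(0,1]$. Using Jacobi's complementary minor identity, we obtain
$$\frac{\|\vartheta_{F_{j+1}}\|^2}{\|\vartheta_{F_j}\|^2}\ge\lambda_{\min}(G_R)\ge\det G_R=\frac{\det Q_{F_{j+1}}}{\det Q_{F_j}}.$$
Thus $\|\vartheta_{F_j}\|^2/\det Q_{F_j}$ is nondecreasing in $j$. Since $Q_F\succeq I$, we also have $\|Q_F\|\le\det Q_F$, so
$$\vartheta_F^\top Q_F^{-1}\vartheta_F\ge\frac{\|\vartheta_F\|^2}{\det Q_F}\ge\frac{\|\vartheta_{\mathcal V}\|^2}{\det Q_{\mathcal V}}.$$
Lemma 1 gives (3.1). By (2.2), $Q_{\mathcal V}$ has at most $m$ eigenvalues different from $1$, each at most $\sigma^{-2}$. Therefore $\det Q_{\mathcal V}\le\sigma^{-2m}$. ∎

When the equalities couple the bounds weakly, the losses of successive rounds are summable.

**Proposition 4.** *Under Assumption 1, if $\sigma^2\ge1/3$, then $\kappa_0\ge1/4$.*

*Proof.* Restrict all vectors and matrices to $\mathcal V$, so that $I\preceq Q\preceq3I$. Put $v_j=\vartheta^\top d^j$ and $a_j=\|d^j_{R_j}\|$.

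For $j<J$, the vector $w=d^j-d^{j+1}$ satisfies $(Qw)_{F_{j+1}}=0$. It therefore minimizes the quadratic form among vectors supported on $F_j$ that agree with it on $R_j$, and
$$v_j-v_{j+1}=w^\top Qw\le3a_j^2.$$
Moreover,
$$2\|w_{F_{j+1}}\|=\|((Q-2I)w)_{F_{j+1}}\|\le\|w\|,$$
which gives the Wielandt-type bound $\|w_{F_{j+1}}\|^2\le a_j^2/3$. On $R_{j+1}$ we have $w\ge-d^{j+1}>0$. Hence $a_{j+1}^2\le a_j^2/3$, and $v_0-v_J\le\frac92a_0^2$.

Let $t=3^{-1/2}$. The convex function $(\lambda-t)^2/\lambda$ equals $(1-t)^2$ at both ends of $[1/3,1]$, an interval that contains the spectrum of $Q^{-1}$. Since $\vartheta>0$,
$$a_0^2\le\|(Q^{-1}-tI)\vartheta\|^2\le(1-t)^2v_0.$$
It follows that $v_J\ge0.196\,v_0\ge\|\vartheta\|^2/16$, and Lemma 1 concludes the proof. ∎

### 3.2 Sharpness

We now arrange the variables in levels of geometrically increasing violation, so that each round removes exactly the highest remaining level.

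Fix $K\ge2$, $r\ge2$ and $a=8r-1$. Level $1$ has one variable $p_1$, and each level $\ell=2,\dots,K$ has two variables $p_\ell,c_\ell$. Introduce coordinates $\alpha,\zeta$ by
$$p_\ell=\alpha_\ell-\tfrac12\zeta_{\ell+1}\quad(\ell\ge1),\qquad c_\ell=\zeta_\ell-\tfrac12\zeta_{\ell+1}\quad(\ell\ge2),$$
with $\zeta_1=\zeta_{K+1}=0$. For $w=(p,c)$, define
$$w^\top Qw=3\Sigma,\qquad\Sigma=\sum_{\ell=1}^K\big[(a\alpha_\ell-\zeta_\ell)^2+\zeta_\ell^2\big].$$
For $\lambda\in(3/4,1]$, let $\vartheta(\lambda)$ have the component $8\lambda r^2$ at $p_1$, and the components $ar^\ell$ and $r^\ell$ at $p_\ell$ and $c_\ell$ for $\ell\ge2$.

**Lemma 5.** *We have $I\preceq Q\preceq408r^2I$. For every $\lambda\in(3/4,1]$, the refixing rule applied to $\vartheta(\lambda)$ ends with $F=\{p_1\}$. The vectors $d^j$ span a space of dimension at most $K$ for fixed $\lambda$, and at most $K+1$ as $\lambda$ varies.*

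*Proof.* We have $\|\zeta\|\le\sqrt\Sigma$ and $\|\alpha\|\le\sqrt{2\Sigma}/a\le\sqrt\Sigma/10$. Thus $\|w\|^2\le(0.6^2+1.5^2)\Sigma\le3\Sigma$. Conversely, $\|\zeta\|\le2\|c\|$ and $\|\alpha\|\le\sqrt2\|w\|$, so
$$3\Sigma\le3\big[(\sqrt2a+2)^2+4\big]\|w\|^2\le408r^2\|w\|^2.$$

Suppose that levels $1,\dots,h$ are released. Then $3d$ maximizes $\vartheta^\top w-\Sigma/2$ subject to $\alpha_\ell=\zeta_\ell=0$ for $\ell>h$. Put $\lambda_2=\lambda$ and $\lambda_\ell=1$ for $\ell\ge3$. Since $a+1=8r$,
$$\vartheta^\top w=8\lambda r^2\alpha_1+\sum_{\ell=2}^hr^\ell\big[a\alpha_\ell+(1-4\lambda_\ell)\zeta_\ell\big].$$
The maximization separates by level, and its solution is
$$\alpha_1=8\lambda r^2/a^2,\qquad a\alpha_\ell=(3-4\lambda_\ell)r^\ell,\qquad\zeta_\ell=(2-4\lambda_\ell)r^\ell\quad(2\le\ell\le h).$$

If $h\ge2$, both $p_h=\alpha_h$ and $c_h=\zeta_h$ are negative. For $2\le\ell<h$, we have $p_\ell=\alpha_\ell+r^{\ell+1}>0$ and $c_\ell=\zeta_\ell+r^{\ell+1}\ge0$. Finally, $p_1>0$ in all cases. So exactly level $h$ is removed, until $h=1$.

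There are $K$ vectors $d^j$. Changing $\lambda$ rescales the last one and adds to each of the others a multiple of one fixed vector. ∎

**Theorem 6.** *For every $m\ge2$ and $0<\sigma\le1/42$, there is a cone $\Omega$ with at most $m$ equalities that satisfies Assumption 1 and has $\sigma(\Omega)\ge\sigma$ and*
$$\kappa_0\le(21\sigma)^m.$$

*Proof.* Take $K=m$, $r=1/(21\sigma)$ and $\lambda=1$. Apply Lemma 2(ii) to the span of the $d^j$, and let $\Omega=\Omega_{Q'}$. It has at most $m$ equalities, and $\sigma(\Omega)\ge1/(21r)$. At the origin, the gradient $g=(-\vartheta(1),0)$ gives $\pi_\varepsilon=ar^m$ and $\|z_0\|=8r^2/(\sqrt3a)$. Since $a\ge7r$, their ratio is at most $r^{-m}$. ∎

## 4 Iteration complexity

A short step at one point need not slow the whole run. We now show that it can. All objectives in this section are linear least-squares functions, and the model Hessian is exact. This is the model produced by the Gauss–Newton and structured SR1 variants of [2]. Every iteration is then successful, and $\Delta_k\ge\Delta_0$. We write $\varphi_*=\inf_\Omega\varphi$.

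### 4.1 Linear least-squares problems

Summing (2.1) and applying Theorem 3 gives an upper bound.

**Proposition 7.** *Under Assumption 1, the number of iterations with $\pi_\varepsilon(x_k)>\omega$ is at most*
$$\frac{2(\varphi(x_0)-\varphi_*)}{\sigma^m\omega}\max\left(\frac1\varepsilon,\ \frac1{\Delta_0},\ \frac{2(1+\|\nabla^2\varphi\|)}{\sigma^m\omega}\right).\tag{4.1}$$

For comparison, consider releasing only a bound of largest violation, as in [12]. Lemma 1 shows that the direction points inwards and that $\|z_0\|\ge\sigma\pi_\varepsilon$. These are the only properties of the release rule used in the proof of (2.1). Hence (4.1) holds for that rule with $\sigma$ in place of $\sigma^m$.

Our lower bounds use the cones $\Omega_Q$, the starting point $x_0=0$, and objectives
$$\varphi(x)=\tfrac12\|H^{1/2}w-H^{-1/2}\vartheta^0\|^2+\tfrac12\|x-Px\|^2,\tag{4.2}$$
where $H\succ0$ has unit diagonal. The second term and its gradient vanish on $\Omega_Q$.

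**Lemma 8.** *For the objective (4.2), suppose that $x_k=(w,Mw)$ with all $w_i\in[0,\varepsilon]$. Then $\tilde g=0$ and $\vartheta=\vartheta^0-Hw$. If the refixing rule ends with $F=\{i\}$ and $\vartheta_i<\sigma\Delta_0$, the iteration replaces $w$ by $w+\vartheta_ie_i$.*

*Proof.* The gradient is $(Hw-\vartheta^0,0)$ and all bounds are $\varepsilon$-active, which gives the first claim. The step is confined to the line with direction $(e_i,Me_i)$. Along it, the objective changes by $-t\vartheta_i+t^2/2$. The minimizer $t=\vartheta_i$ is feasible and lies at distance at most $\vartheta_i/\sigma<\Delta_k$. It is therefore the Cauchy point, and the minor iterations cannot change it. ∎

**Theorem 9.** *Let $0<\varepsilon\le1$ and $0<\sigma\le1/58$, and let $m$ exceed a constant depending only on $\Delta_0$. There is a problem (4.2) with at most $m$ equalities such that $\sigma(\Omega)\ge\sigma$, $\|\nabla^2\varphi\|\le3$, $\varphi(x_0)-\varphi_*\le1$, and*
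$$\pi_\varepsilon(x_k)=1\qquad\text{for all }k\le\tfrac\varepsilon2(29\sigma)^{2-m}.$$

*Proof.* Use Lemma 5 with $K=m-1$ and $r=1/(29\sigma)$. Apply Lemma 2(ii) to the span of the $d^j$ for all $\lambda$, obtaining $Q'=I+M^\top M$ with at most $m$ rows in $M$. Add a variable $p_1'$ whose column in $M$ duplicates that of $p_1$. This at most doubles $\|M\|^2$, so the resulting cone has $\sigma(\Omega)^{-2}\le816r^2\le\sigma^{-2}$.

Let $\vartheta^0$ be $\vartheta(1)/(ar^K)$, extended by zero at $p_1'$. Its largest component is $1$, and its component at $p_1$ is
$$\tau=8r^2/(ar^K)\le2r^{2-m}.$$
For $m$ as in the statement, $\tau<\min(\sigma\Delta_0,1/10)$. Put $\nu=1-\tau/5$. Let $H$ be the identity, except for the two off-diagonal entries $-\nu$ that couple $p_1$ and $p_1'$.

We claim that, for $k\le\varepsilon/\tau$, one of $p_1,p_1'$ has violation $\tau\nu^k$, the other has violation zero, and all other violations are unchanged. Indeed, if this holds up to iteration $k$, then $\nu^k\ge4/5$ and $\|w\|_\infty\le k\tau\le\varepsilon$. Lemma 5 shows that only the violated copy is released. By Lemma 8, the step sets its violation to zero and that of the other copy to $\tau\nu^{k+1}$.

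This proves the assertion on $\pi_\varepsilon$. Finally, $\|H\|\le2$, $\varphi\ge0$, and
$$\varphi(x_0)\le\frac12\cdot\frac{1+a^{-2}}{1-r^{-2}}+\frac{\tau^2}{2(1-\nu^2)}\le0.67+2.5\tau\le1.\qquad∎$$

### 4.2 Uniformly conditioned problems

The Hessian in Theorem 9 is nearly singular. To remove this feature, we construct a cone on which the refixing rule always selects a variable of the lowest violated level. We then construct an objective that turns this preference into a binary counter. Running a smaller instance twice is the familiar recursion of Klee–Minty-type examples [5, 11].

Fix $K\ge1$ and $L\ge3$, and set
$$r=40,\qquad\mu=2400,\qquad\delta=1/(3\mu^2),\qquad B_\ell=r^{\ell-K-L}.$$
Each level $\ell=1,\dots,K+L$ has two *guards* $p_\ell,c_\ell$. Each level $\ell\le K$ also has three *work variables* $t_{\ell,1},t_{\ell,2},t_{\ell,3}$, with sum $S_\ell$. Absent variables are interpreted as zero, including those of level $0$. Put
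$$\alpha_\ell=p_\ell-c_\ell,\qquad\zeta_\ell=2p_\ell-3c_\ell-\mu\alpha_{\ell+1},$$
so that
$$p_\ell=3\alpha_\ell-\zeta_\ell-\mu\alpha_{\ell+1},\qquad c_\ell=2\alpha_\ell-\zeta_\ell-\mu\alpha_{\ell+1}.\tag{4.3}$$
For $w=(p,c,t)$, define
$$w^\top Qw=\|t\|^2+\Sigma/\delta,\qquad\Sigma=\sum_{\ell=0}^{K+L}\big[\alpha_\ell^2+(S_\ell-\alpha_\ell)^2+(\zeta_\ell-S_\ell)^2\big].$$

Since $\|\alpha\|\le\sqrt\Sigma$ and $\|\zeta\|\le\sqrt{3\Sigma}$, equation (4.3) gives
$$\|p\|^2+\|c\|^2\le2(\mu+5)^2\Sigma\le\Sigma/\delta.$$
Thus $Q-I$ is positive semidefinite. Its quadratic form depends only on $(p,c,S)$, so its rank is at most $3K+2L$.

Conversely, $\|\alpha\|\le\sqrt2\|w\|$, $\|S\|\le\sqrt3\|w\|$ and $\|\zeta\|\le(\sqrt{13}+\sqrt2\mu)\|w\|$. These give $\Sigma\le3\mu^2\|w\|^2$, and hence
$$\|Q\|\le1+9\mu^4,\qquad\sigma(\Omega_Q)\ge1/(4\mu^2)>10^{-8}.\tag{4.4}$$

**Lemma 10.** *Let $1\le f\le K$, and suppose that $\vartheta$ has the following properties.*

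*(i) It vanishes on all levels below $f$.*

*(ii) On each level $\ell\ge f$, it equals $B_\ell$ at the guards and lies in $[0,30B_\ell]$ at the work variables.*

*(iii) At one work variable $t^*$ of level $f$, it is at least $10B_f$ and exceeds its values at the other two by at least $B_f$.*

*Then the refixing rule ends with $F=\{t^*\}$.*

*Proof.* Consider a released set made of the guards of levels $f,\dots,h$ and of sets $D_\ell$ of work variables on these levels, with $t^*\in D_f$. The initial set has this form, with $h=K+L$.

The vector $d/\delta$ maximizes $\vartheta^\top w-\frac12(\delta\|t\|^2+\Sigma)$ over the released variables. We may use $\alpha_\ell,\zeta_\ell$, $f\le\ell\le h$, as free coordinates for the guards. The only contribution to $\Sigma$ from another level is $\zeta_{f-1}^2=\mu^2\alpha_f^2$. By (4.3), the guards contribute
$$\sum_{\ell=f}^hB_\ell(5\alpha_\ell-2\zeta_\ell-2\mu\alpha_{\ell+1})$$
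to $\vartheta^\top w$. The maximization therefore separates by level.

Measure all quantities of level $\ell$ in units of $B_\ell$, and drop the index $\ell$. The optimality conditions are
$$\zeta=S-2,\qquad\delta t_i+S-\alpha+2=\vartheta_i\quad(i\in D),$$
together with
$$2\alpha-S=-115\quad(\ell>f),\qquad(2+\mu^2)\alpha-S=5\quad(\ell=f).$$
Let $\bar\vartheta\in[0,30]$ be the mean violation on $D$, taken as zero if $D$ is empty, and let $\gamma=|D|/(|D|+\delta)$. Summing over $D$ gives
$$S=\gamma(\alpha+\bar\vartheta-2),\qquad|D|\,t_i=S+|D|(\vartheta_i-\bar\vartheta)/\delta.\tag{4.5}$$

*Levels above $f$.* Here $(2-\gamma)\alpha=-115+\gamma(\bar\vartheta-2)$, so $-117\le\alpha\le-43$. It follows that $\alpha-2\le S\le0$, with $S<0$ if $D\ne\emptyset$. Thus at least one work variable is removed whenever one is present. Also $\alpha-4\le\zeta\le-2$, so both $3\alpha-\zeta$ and $2\alpha-\zeta$ lie in $[-351,0)$.

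*Level $f$.* Here $(2+\mu^2-\gamma)\alpha\in[3,33]$, so $0<\alpha<1/2$ and $|S|\le29$. In particular, $3\alpha-\zeta$ and $2\alpha-\zeta$ are at least $-27$.

If $|D|\ge2$, the quantity $|D|(\vartheta_i-\bar\vartheta)$ is at least $1$ for $t^*$ and at most $-1$ for a variable of smallest violation. Since $1/\delta>29$, (4.5) shows that $t^*$ is kept and that another work variable is removed. If $D=\{t^*\}$, then $t^*=S\ge4$ and $\zeta\ge2$. In that case $t^*$ is kept, and both $3\alpha-\zeta$ and $2\alpha-\zeta$ are negative.

*Guards.* On a level $\ell<h$, the last term of (4.3) adds at least $43\mu r$ in the units of that level, so both guards are positive. On level $h$ this term is absent. Both guards are then negative if $h>f$, or if $h=f$ and $D_f=\{t^*\}$.

Each round thus removes exactly the highest pair of guards. Because $L\ge3$, the first three rounds do so on levels without work variables. During these rounds, all work variables except $t^*$ are removed. The released set keeps the assumed form until the guards of level $f$ disappear, leaving $\{t^*\}$. ∎

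We turn to the objective. Order the variables of a level $\ell\le K$ as $(p,c;t_1,t_2,t_3)$, and let $e$ be the unit vector of $t_1$. Set $\eta_1=0$ and $\eta_{\ell+1}=(1400+2\eta_\ell)/r^2$, so that $0\le\eta_\ell\le1$. Define
$$\begin{aligned}
\beta_\ell&=(1,\ 1;\ 10+3\eta_\ell/10,\ 20-\eta_\ell/20,\ 30)^\top,\\
\psi_\ell&=(1/10,\ 1/10;\ 0,\ \eta_\ell/200,\ \eta_\ell/150)^\top,\\
\chi&=(0,\ 0;\ 0,\ 1/20,\ 1/30)^\top.
\end{aligned}$$
The symmetric matrix $H$ has the blocks
$$H_{\ell\ell}=I+\psi_\ell e^\top+e\psi_\ell^\top\quad(\ell\le K),\qquad H_{\ell-1,\ell}=-\beta_{\ell-1}\chi^\top/r\quad(2\le\ell\le K).$$
The diagonal blocks above level $K$ are identities, and all remaining blocks are zero. The diagonal entries of $H$ equal $1$. Since $\psi_\ell\perp e$, $\|\psi_\ell\|\le0.15$, $\|\beta_\ell\|\le38$ and $\|\chi\|\le0.061$,
$$\|H-I\|\le0.15+2\cdot38\cdot0.061/40<1/3.\tag{4.6}$$
Let $\vartheta^0$ be zero below level $K$, equal to $B_K\beta_K$ on level $K$, and equal to $B_\ell(1,1)^\top$ on each level $\ell>K$.

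Define a sequence of moves $\mathrm{Run}(\ell)$ recursively, with $\mathrm{Run}(0)$ empty:

1. Add $30B_\ell$ to $t_{\ell,3}$, then perform $\mathrm{Run}(\ell-1)$.
2. Add $20B_\ell$ to $t_{\ell,2}$, then perform $\mathrm{Run}(\ell-1)$.
3. Add $10B_\ell$ to $t_{\ell,1}$.

It consists of $3(2^\ell-1)$ moves.

**Lemma 11.** *Perform $\mathrm{Run}(K)$ from $w=0$. Before each move, $\vartheta=\vartheta^0-Hw$ satisfies the hypotheses of Lemma 10, with $t^*$ the variable about to move. The length of the move equals the violation of $t^*$.*

*Proof.* We prove the following by induction on $\ell$. If $\mathrm{Run}(\ell)$ starts with violations $B_\ell\beta_\ell$ on level $\ell$ and zero below, then it ends with zero violations on all levels up to $\ell$.

Each of the moves of $t_{\ell,3}$ and $t_{\ell,2}$ adds exactly $B_{\ell-1}\beta_{\ell-1}$ to the violations of level $\ell-1$. This is the starting condition for $\mathrm{Run}(\ell-1)$. The move of $t_{\ell,1}$ does not affect that level.

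In return, each move on level $\ell-1$ adds a nonnegative multiple of $\chi$ to the violations of level $\ell$. Over a complete $\mathrm{Run}(\ell-1)$, the total is
$$\frac{B_{\ell-1}}r\big[(0,0;10,20,30)\,\beta_{\ell-1}\big]\chi=\frac{B_\ell}{r^2}(1400+2\eta_{\ell-1})\chi=B_\ell\eta_\ell\chi.$$
For $\ell=1$ there is no such contribution, in agreement with $\eta_1=0$. Writing $\eta=\eta_\ell$, the violations of level $\ell$ evolve as follows, in units of $B_\ell$.

| Stage | Each guard | $t_{\ell,1}$ | $t_{\ell,2}$ | $t_{\ell,3}$ |
|---|---|---|---|---|
| Start | $1$ | $10+3\eta/10$ | $20-\eta/20$ | $30$ |
| After moving $t_{\ell,3}$ | $1$ | $10+\eta/10$ | $20-\eta/20$ | $0$ |
| After the first lower run | $1$ | $10+\eta/10$ | $20$ | $\eta/30$ |
| After moving $t_{\ell,2}$ | $1$ | $10$ | $0$ | $\eta/30$ |
| After the second lower run | $1$ | $10$ | $\eta/20$ | $\eta/15$ |
| After moving $t_{\ell,1}$ | $0$ | $0$ | $0$ | $0$ |

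The last row completes the induction.

Before a move on level $f$, that level is in the first, third or fifth row, and all lower levels have zero violations. Each level from $f+1$ to $K$ lies between its second and third rows or between its fourth and fifth rows. Levels above $K$ never change. The assertions can now be read from the table. ∎

We can now state the main lower bound.

**Theorem 12.** *For all $\varepsilon,\Delta_0>0$, there is an integer $L$ with the following property. For every $K\ge1$, there is a linear least-squares problem with $n\le8K+4L$ variables and $m\le3K+2L$ equalities such that:*

*(i) Assumption 1 holds, $\bar\varepsilon=\infty$, and $\sigma\ge10^{-8}$;*

*(ii) the spectrum of $\nabla^2\varphi$ lies in $[\sigma^2/6,\,3]$, and $1\le\varphi(x_0)-\varphi_*\le2$;*

*(iii) for all $k\le3(2^K-1)$, the iterates of the inner solver satisfy*
$$\pi_\varepsilon(x_k)=1,\qquad\varphi(x_k)-\varphi_*\ge(1-10^{-6})\big(\varphi(x_0)-\varphi_*\big).$$

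*Proof.* Choose $L\ge3$ with $120\mu^2r^{-L}<\min(\varepsilon,\Delta_0)$, and take the objective (4.2) on $\Omega_Q$ with the data above. Lemma 2 and (4.4) give the dimensions and (i).

By (4.6), the spectrum of $H$ lies in $[2/3,4/3]$, so $\|\nabla^2\varphi\|\le3$. For any $v=(w,y)$, the first block of $Pv$ has norm at most $\|w\|+\|v-Pv\|$. Hence $\|v\|\le(\|w\|+2\|v-Pv\|)/\sigma$, and the Cauchy–Schwarz inequality gives
$$\|v\|^2\le6\sigma^{-2}\big(\tfrac23\|w\|^2+\|v-Pv\|^2\big)\le6\sigma^{-2}\,v^\top\nabla^2\varphi\,v.$$
Next, $\|\vartheta^0\|^2\le2.01$, so $0\le\varphi_*\le\varphi(x_0)\le\frac34\|\vartheta^0\|^2\le2$. Setting the two highest guards to $1$ decreases $\varphi$ by $1$. This proves (ii).

During $\mathrm{Run}(K)$, a work variable of level $\ell$ moves $2^{K-\ell}$ times, each time by at most $30B_\ell$. It therefore never exceeds $30B_K<\varepsilon$, and the guards stay at zero. By (4.4), every move is shorter than $\sigma\Delta_0$. Lemmas 8, 10 and 11 now show, by induction on $k$, that the inner solver performs exactly the moves of $\mathrm{Run}(K)$.

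Throughout these iterations, the highest guards have violation $1$ and no violation is larger. Thus $\pi_\varepsilon(x_k)=1$. By convexity,
$$\varphi(x_0)-\varphi(x_k)\le(\vartheta^0)^\top w\le1402B_K^2<10^{-6},$$
which proves (iii). ∎

On these problems, every parameter of (4.1) other than $m$ is bounded independently of $K$. The single-release rule therefore reaches any fixed tolerance $\omega$ in a number of iterations bounded independently of $K$. The exponential count is caused by the refixing rule.

## Conclusion

The guarantee of the nested-face Cauchy point is governed by a determinant. It is uniform in the dimension when the equalities are few or couple the bounds weakly. This is consistent with the experiments of [2], which keep at most five linear constraints explicit. For stronger coupling, the worst-case constant is $\sigma^m$ up to a factor exponential in $m$ with an absolute base, and the iteration count can be exponential even under uniform conditioning.

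We have not optimized the constants, and those of Theorem 12 make it an asymptotic statement in exact arithmetic. We have also not located the transition between $\sigma=1/42$ and $\sigma=3^{-1/2}$, nor closed the gap between the exponents of Proposition 7 and Theorem 9.
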